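# Limits of Cut Re-use in the Lagrangian Approach to the Pooling Problem

Claude

*Autonomous unpublished manuscript*

Adhya, Tawarmalani, and Sahinidis solve the Lagrangian dual of the pooling problem by cutting planes and show how a node of a branch-and-bound tree can pass its cuts to its children. They conjecture that the children then need few additional cuts. We show that this fails in the worst case, in two ways. First, for the unstabilized method with one aggregated cut per iteration and no range contraction, re-use can cause an exponential slowdown. On a one-pool instance with bypass streams, of size polynomial in $n$, every run without re-use generates at most 192 cuts, whereas every run with re-use generates at least $2^n$. Second, we give a one-pool instance with $r$ products and two-sided quality limits on which no choice of multipliers makes re-use effective. If one branches on qualities and certifies the bounds to a tolerance of order $1/r$, at least $r/4$ distinct cuts are needed per branched node of a smallest tree, and that tree is exponentially large.

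## 1. Introduction

When several feeds share a tank before being blended into products, the quality of the tank multiplies each of its outflows. The resulting planning model, the pooling problem, is bilinear and is usually solved by branch-and-bound. The work depends both on the strength of the bound and on the cost of computing it at every node.

Adhya, Tawarmalani, and Sahinidis [1] obtain a bound by dualizing every constraint except the variable bounds, and they compute it by cutting planes. In their example, the root takes 28 cuts and other nodes take up to 43. They observe that each cut comes from a vertex of a box. If one records which variables are at their lower and upper bounds, the cut can be rebuilt on any smaller box, so no cut is lost through branching. Section 9 of [1] conjectures that successor nodes will then need very few new cuts, or none.

The purpose of this paper is to determine how much this device can guarantee. We prove two worst-case results.

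The first (Theorem 5.4) concerns the cutting-plane method used in [1]. We construct an instance whose tree has three nodes. Each node takes at most 64 cuts when solved from scratch, but one child takes at least $2^n$ new cuts if it inherits those of the root. Both statements hold however ties are broken in the master problem and the subproblem. The instance represents each bypass stream by a single variable, and its coefficients have $O(n^2\log n)$ bits.

The second (Theorem 6.2) does not depend on how the cuts are found. It gives an instance with $4n$ products, small coefficients, and lower as well as upper quality limits, which is solved to absolute accuracy 1 by $2^n-1$ branchings. For every rule of branching on qualities, certifying the bounds at the branched nodes with error below $1/n$ takes at least $n(2^n-1)$ distinct cuts. This holds even if all nodes share all cuts.

Section 2 states the model and the algorithm, and Section 3 reviews earlier work. Section 4 analyzes a small family of master problems. Section 5 uses it to prove the first result, and Section 6 proves the second.

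## 2. Problem Description

One pool suffices for our constructions. Let $f_i$ be the flow of feed $i$ into the pool, $q_w$ the $w$th pool quality, and $x_k$ the flow from the pool to product $k$. Let $z_{bk}$ be the flow of a stream $b$ that goes directly to product $k$. With prices $d_k$, costs $c$, stream qualities $\lambda$, demands $S_k$, and quality limits $Z_{kw}$, the problem is

(P)

$$\max\ \sum_k d_k\Big(x_k+\sum_b z_{bk}\Big)-\sum_i c_if_i-\sum_{b,k}c_bz_{bk}$$

$$\text{s.t.}\quad \sum_i f_i=\sum_k x_k,\qquad \sum_i\lambda_{iw}f_i=q_w\sum_k x_k,$$

$$x_k+\sum_b z_{bk}\le S_k,\qquad (q_w-Z_{kw})x_k+\sum_b(\lambda_{bw}-Z_{kw})z_{bk}\le 0,$$

together with bounds on all variables. A row is omitted when the corresponding limit is absent.

We maximize profit, whereas [1] minimizes its negative. There are two other differences from the general model of [1]. A bypass stream is a single variable, without a feed variable and mass balance of its own. In Section 6 only, we also allow lower quality limits, which reverse the last inequality.

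**Patterns and cuts.** A node restricts $q$ to a box and leaves all other bounds unchanged. A *pattern* assigns "lower" or "upper" to each variable that is not fixed. A flow is *on* when it is at its upper bound, and *off* otherwise.

At any node, a pattern specifies a vertex of the variable box. The Lagrangian at this vertex is an affine function of the multipliers, which we call the *cut* of the pattern. The dual function $\theta$ is the maximum of all cuts, and the *bound* of the node is $\min\theta$. Multipliers of inequalities are always nonnegative.

**The master problem.** For a set $\mathcal S$ of patterns, the master problem minimizes the maximum of their cuts. A *mixture* is a probability distribution on patterns, and $\langle\cdot\rangle$ denotes averaging over it. A mixture is *feasible* if each dualized row holds on average.

By linear-programming duality, the master value is the largest average profit of a feasible mixture supported on $\mathcal S$. Likewise, the bound is the largest average profit of any feasible mixture. If some optimal mixture satisfies a row strictly, then the multiplier of that row is zero in every master solution.

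**The algorithm.** The cutting-plane method [3, 11] starts from a feasible point. In our instances the all-lower pattern provides one. An iteration takes any solution of the master problem, finds any pattern attaining $\theta$ there, and adds that pattern to $\mathcal S$.

The method stops when the least value of $\theta$ seen is within $\delta$ of the master value. It also stops, and discards the node, when that least value exceeds the incumbent by at most $\epsilon$. *Without re-use*, every node starts from the all-lower pattern alone. *With re-use*, a child starts from the final set $\mathcal S$ of its parent.

## 3. Literature Review

Much of the analysis that followed [1] concerns the strength of bounds. Tawarmalani and Sahinidis [16] showed that the linear $pq$-relaxation is at least as tight as this Lagrangian bound when the quality ranges are those implied by the feeds. Dey and Gupte [7] determined the worst-case gap of the $pq$-relaxation. Boland et al. [4] compared McCormick relaxations with convex hulls for general bilinear functions. Gupte et al. [10] survey the area. We know of no analysis of the re-use conjecture.

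The cutting-plane method is dual to Dantzig–Wolfe column generation [6], and its instability is well known. An example due to Nemirovski (see [14, Section 3.3]) takes exponentially many iterations in the dimension. It uses a nonpolyhedral function and an unfavorable choice among master solutions. Stabilized variants are discussed by Drori and Teboulle [9]. Lübbecke and Desrosiers [13] report the practical observation that apparently good initial columns can slow down column generation.

These are the closest precedents for Theorem 5.4. That theorem gives a constant-versus-exponential separation on a single polyhedral dual. It holds for all tie-breaking rules, and the harmful cuts are those that the algorithm itself must produce at the parent.

Additional cuts can also enlarge a branch-and-cut tree by changing the branching decisions [5, 15]. In our example, neither the tree nor any node bound changes.

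We borrow three ideas. Widely separated scales go back to Klee and Minty [12]. Simulating a binary counter is standard in lower bounds for pivot rules [8]. Section 6 uses products with incompatible specifications, as do the constructions of Alfaki and Haugland [2] and Dey and Gupte [7].

## 4. A Master Problem That Counts in Binary

Fix integers $n\ge2$ and $K\ge 8n$. Put $s_j=K^{-nj}$ for $j=1,\dots,n$, and $\eta=s_n/(4n^2)$. Define affine functions of $u\in\mathbb R^n$ by

$$a_j(u)=K^j(1-u_j),\qquad j=1,\dots,n,$$

$$g_j(u)=\eta\Big(n-j-\tfrac12-\sum_{i>j}u_i\Big)-K^{n+1}u_j,\qquad j=1,\dots,n-1.$$

Write $\sigma\in\{0,\dots,2^n-1\}$ in binary, with digit 1 the most significant. Let $Z(\sigma)$ be the set of positions of its zeros. Let $Z'(\sigma)$ be $Z(\sigma)$ without its largest element, if it has one. Set

$$H_\sigma=\sum_{j\in Z(\sigma)}a_j+\sum_{j\in Z'(\sigma)}g_j .$$

The cheapest way to satisfy a cut built from $H_\sigma$ will be to raise the coordinate of its last zero. Once the coordinate of an earlier zero $j$ is raised, the term $g_j$ makes the cut slack. This produces the carry of a binary counter.

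**Lemma 4.1.** *Let $0\le\tau<2^n$, and let $b_\sigma\in[1,3]$ be given for each $\sigma<\tau$. The linear program*

$$\min\ \rho+s\cdot u\quad\text{s.t.}\quad \rho\ge0,\quad u\ge0,\quad \rho\ge b_\sigma+H_\sigma(u)\ \ (\sigma<\tau)$$

*has a unique solution, and it satisfies $\rho=0$ and $s\cdot u\le 4/K$. At this solution, $a_j>0$ for $j\in Z(\tau)$ and $g_j>0$ for $j\in Z'(\tau)$. All other $a_j$ and $g_j$ are negative.*

*Proof.* Let $J$ be the set of positions of the ones of $\tau$. For $j\in J$, let $\sigma(j)<\tau$ agree with $\tau$ before position $j$, have a zero at $j$, and have ones after $j$. Then

$$H_{\sigma(j)}(u)=K^j(1-u_j)+\sum_{i<j,\ i\notin J}\big[K^i-(K^i+K^{n+1})u_i\big]+\eta\Big(e_j-\sum_i\nu_{ji}u_i\Big),$$

where $0\le e_j\le n^2$ and $0\le\nu_{ji}\le n$. We construct primal and dual solutions in which these rows are binding.

*Primal solution.* Set $\rho=0$ and $u_i=0$ for $i\notin J$. The rows $\sigma(j)$ are binding when

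$$u_j=1+K^{-j}\Big[b_{\sigma(j)}+\sum_{i<j,\ i\notin J}K^i+\eta\Big(e_j-\sum_{i\in J}\nu_{ji}u_i\Big)\Big],\qquad j\in J.\tag{1}$$

On $[1,2]^J$ the $\eta$-term has absolute value at most $1/2$, so the bracket lies in $[1/2,\,4K^{j-1}]$. The right-hand side therefore maps this box into itself. A fixed point solves (1) and satisfies

$$1<u_j\le 1+\frac1{2n},\qquad j\in J.\tag{2}$$

In particular, $s\cdot u\le2\sum_js_j\le4/K$.

Consider any other $\sigma<\tau$, and let $j$ be the first position where it differs from $\tau$. Then $j\in J$. Since $\sigma\ne\sigma(j)$, we also have $j\in Z'(\sigma)$. Hence

$$b_\sigma+H_\sigma(u)\le 3+2K^n+\eta n^2-K^{n+1}<0,$$

and the point is feasible.

*Dual solution.* Give row $\sigma(j)$ the multiplier $\mu_j$, where

$$\mu_j=K^{-j}\Big(s_j-\eta\sum_{i\in J}\nu_{ij}\mu_i\Big),\qquad j\in J.$$

On the box $s_jK^{-j}/2\le\mu_j\le s_jK^{-j}$ we have $\sum_j\mu_j<1$, so the $\eta$-term is at most $s_n/4$. A solution therefore exists in this box. It gives each $u_j$ with $j\in J$ reduced cost zero, and it gives $\rho$ a positive reduced cost.

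For $i\notin J$ and $j\in J$ with $j>i$, we have $\mu_j(K^i+K^{n+1})\le 2s_i/K$. The reduced cost of $u_i$ is thus at least $s_i-2ns_i/K-s_n/4>0$.

Both solutions are therefore optimal. By complementary slackness, every optimal solution has $\rho=0$, vanishes outside $J$, and satisfies (1). That system is strictly diagonally dominant, so the solution is unique.

*Signs.* The signs of the $a_j$, and of the $g_j$ with $j\in J$, follow from (2). Let $j\notin J$ with $j<n$. If all later digits of $\tau$ are ones, then $\sum_{i>j}u_i>n-j$, and $g_j<0$. Otherwise

$$\sum_{i>j}u_i\le(n-j-1)\Big(1+\frac1{2n}\Big)<n-j-\frac12,$$

and $g_j>0$. □

## 5. Comparison of Runs With and Without Re-use

We attach the counter to a small pooling problem through streams that look profitable only when one particular multiplier is large. We then show that this multiplier is always zero without re-use, and that the inherited cuts force it to be large.

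### 5.1. The Instance

Let $\Phi$ consist of the constant function 2, the $a_j$, and the $g_j$. Each of these $2n$ functions has the form $\phi(u)=\phi_0-\sum_i\phi_iu_i$, with $\phi_0>0$ and $\phi_i\ge0$.

Let $\Lambda$ be a positive integer, independent of $n$, to be fixed after Lemma 5.3. Take $K=\max\{8n,\,1024\Lambda\}$. Writing $X=x_1+x_2$, the instance is

($I_n$)

$$\max\ 5x_1+2x_2-3f_0-f_1-\tfrac12z-\tfrac18\sum_{\phi}\phi_0z_\phi$$

$$\text{s.t.}\quad f_0=(1-q)X,\qquad f_1=qX,\tag{3}$$

$$(1+q)x_1-z\le15,\tag{4}$$

$$z-\tfrac14x_1-\sum_\phi\phi_0z_\phi\le\tfrac1{128},\tag{5}$$

$$\sum_\phi\phi_iz_\phi\le\Lambda s_i,\qquad i=1,\dots,n.\tag{6}$$

All lower bounds are zero. The upper bounds are listed in Table 1.

**Table 1. Variables of $I_n$**

| variable | meaning | upper bound |
|---|---|---|
| $f_0$ | clean feed | 128 |
| $f_1$ | dirty feed | 1 |
| $q$ | pool quality | 1 |
| $x_1$ | flow from the pool to product 1 | 64 |
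| $x_2$ | flow from the pool to product 2 | 4 |
| $z$ | additive, sent directly to product 1 | 1 |
| $z_\phi$ | counter streams, sent directly to product 1 | $\Lambda$ |

This is an instance of (P) with $n+2$ qualities. Product 2 has no limits. Product 1 has the same upper limit $\bar Z$ on every quality, and these limits are rows (4)–(6):

- A bypass stream with coefficient $\alpha$ in a row has the corresponding quality equal to $\bar Z+\alpha$. Its cost is 5 minus its objective coefficient.
- One further bypass stream, of cost 5 and flow fixed at 1, supplies the right-hand sides.
- The feeds have first qualities $\bar Z+1$ and $\bar Z+2$, and $q$ is measured from $\bar Z+1$. Both feeds have second quality $\bar Z-1/4$, and their other qualities equal $\bar Z$.

For large $\bar Z$ all qualities are positive. Every pool quality other than the first is constant, and the pool balances span the same rows as (3).

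Let $p_0,p_1$ be the multipliers of (3), let $y_1,y_2$ be those of (4) and (5), and let $u$ be those of (6). Put $\pi=(p_0,p_1,y_1,y_2)$ and $P=(1-q)p_0+qp_1$. The *core* $\kappa$ of a pattern is its restriction to $(f_0,f_1,q,x_1,x_2,z)$. The cut of the pattern is

$$c_\kappa(\pi)+\Lambda\,s\cdot u+\sum_\phi\Big[\phi_0\big(y_2-\tfrac18\big)-\sum_i\phi_iu_i\Big]z_\phi,\tag{7}$$

where

$$\begin{aligned}c_\kappa(\pi)={}&(p_0-3)f_0+(p_1-1)f_1+\big(5-P-(1+q)y_1+\tfrac14y_2\big)x_1\\&+(2-P)x_2+\big(y_1-y_2-\tfrac12\big)z+15y_1+\tfrac1{128}y_2 .\end{aligned}\tag{8}$$

A pattern is *plain* if all counter streams are off. There are 64 plain patterns, and we identify them with their cores.

By (3), the profit of a feasible mixture is

$$2\langle(1+q)x_1\rangle+\langle(2q-1)x_2\rangle-\tfrac12\langle z\rangle-\tfrac18\sum_\phi\phi_0\langle z_\phi\rangle.\tag{9}$$

### 5.2. Runs Without Re-use

**Lemma 5.1.** *At any node, every run that starts from the all-lower pattern alone has $y_2=0$ and $u=0$ throughout. It generates only plain patterns and stops within 64 iterations.*

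*Proof.* Suppose that all earlier iterations had $y_2=0$ and generated plain patterns. Every mixture of the current patterns satisfies (6) strictly, so $u=0$. If no current pattern has $z$ on, then (5) is also strict, and $y_2=0$.

Otherwise, consider the first iteration that turned $z$ on. By (8), it had $y_1\ge1/2$, so (4) was tight for its optimal mixture. That mixture had $z=0$, and (9) shows that its profit was at least $30-4=26$.

Master values do not decrease. By (9), the current optimal mixture therefore satisfies $26\le4\langle x_1\rangle+4$. Thus $\langle x_1\rangle>4$, row (5) is strict, and again $y_2=0$.

With $y_2=0$ and $u=0$, every $z_\phi$ has a negative coefficient in (7), so the next pattern is plain. If that pattern is already present, then $\theta$ equals the master value and the run stops. □

We next describe what every root run passes on. Call a set $\mathcal S$ of plain patterns *admissible* if it has the following properties.

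(a) It contains the all-lower pattern.

(b) Every member with $f_1$ on has at least one of $f_0$, $z$, $x_1$ on.

(c) It contains a pattern $D$ with $f_0$ on. It also contains patterns $A$, $B$, $C$ that have $f_1$ and $z$ on and $f_0$ off, where

- $A$ has $q$ at its upper bound, $x_2$ on, and $x_1$ off;
- $B$ has $q$ at its lower bound, $x_1$ on, and $x_2$ off;
- $C$ has $x_1$ and $x_2$ off.

**Lemma 5.2.** *The optimum of $I_n$ is $31.5$ and the root bound is $32.5$. The nodes $q\in[0,\frac12]$ and $q\in[\frac12,1]$ have bounds at most $31.5$. There is an absolute constant $\delta_0\in(0,1)$ such that every root run with $\delta,\epsilon\le\delta_0$ ends with an admissible set.*

*Proof.* On $[0,\frac12]$, (4) and (9) bound the profit by $30+\frac32\langle z\rangle\le31.5$. On $[\frac12,1]$, (3) and (9) bound it by $6\langle qX\rangle=6\langle f_1\rangle\le6$. The point with $q=0$, $x_1=f_0=16$, $z=1$, and all other variables zero is feasible and has profit 31.5.

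At the root, take $\pi=(3,2,2,0)$ and $u=0$. By (7) and (8), $\theta=32.5$. The maximizing patterns are plain and have $f_1$ and $z$ on. Their flow $f_0$ is arbitrary, and $(q,x_1,x_2)$ is as in $A$, $B$, or $C$.

Give these three types the weights $\frac14,\frac14,\frac12$, and turn $f_0$ on with probability $\frac18$. This mixture is feasible and has profit 32.5, which is therefore the root bound.

Conversely, every feasible mixture of profit 32.5 uses only maximizing patterns and makes (4) tight. Rows (3) and (4) then force the same four probabilities. Since $0<\frac18<\frac14$, the support of the mixture satisfies (c).

A root master with plain patterns takes one of finitely many values, none of which depends on $n$ or $\Lambda$. Choose $\delta_0\in(0,1)$ smaller than every positive difference between 32.5 and such a value. The root cannot be discarded, so the run stops only when its master value is 32.5. This proves (c).

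For (b), suppose that the root subproblem returns a pattern with $f_0$, $z$, and $x_1$ all off. Since $y_2=0$, we have $p_0\le3$ and $y_1\le\frac12$. At $q=0$ the coefficient of $x_1$ is then at least $\frac32$, so the pattern must have $q=1$. As $x_1$ is off, $p_1\ge5-2y_1\ge4$, and the outflows contribute at most 0 to (8). Taking $q=0$ with only $x_1$ on would make them contribute at least 96. This is a contradiction. □

### 5.3. Runs With Re-use

From now on, cuts are evaluated at the node $q\in[\frac12,1]$. For an admissible set $\mathcal S$, define

$$\psi(\pi)=\max_{\kappa\in\mathcal S}c_\kappa(\pi),\qquad R=\{\pi:\ y_1,y_2\ge0,\ \psi(\pi)\le\tfrac14\}.$$

At this node every outflow needs the dirty feed. The inherited patterns supply that feed almost only together with the additive, which (5) restricts. The next lemma shows that the master therefore puts a high price on (5).

**Lemma 5.3.** *For every admissible $\mathcal S$, we have $0\le\min\psi\le\frac18$. The set $R$ is bounded, and $\frac14\le y_2\le32$ on $R$.*

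*Proof.* The minimum of $\psi$ is the best profit of a feasible mixture supported on $\mathcal S$. It is nonnegative by (a). Since $q\ge\frac12$, (3) gives $\langle f_0\rangle\le\langle f_1\rangle$ and $\langle x_1\rangle\le2\langle f_1\rangle$. Using (b) and then (5),

$$\langle f_1\rangle\le\frac{\langle f_0\rangle}{128}+\frac{\langle x_1\rangle}{64}+\langle z\rangle\le\Big(\frac1{128}+\frac1{32}+\frac12\Big)\langle f_1\rangle+\frac1{128}.$$

Hence $\langle f_1\rangle\le1/59$, and the profit is at most $6/59<1/8$.

On $R$, the all-lower cut gives $15y_1+y_2/128\le\frac14$. This bounds $y_1$ and gives $y_2\le32$. Moreover,

$$\tfrac14\ \ge\ \tfrac14c_A+\tfrac34c_C=\tfrac12+16y_1-\tfrac{127}{128}y_2,$$

so $y_2\ge\frac14$.

The coefficients of $(p_0,p_1)$ in $c_C$, $c_A$, and $c_B$ are $(0,1)$, $(0,-3)$, and $(-32,-31)$. The coefficient of $p_0$ in $c_D$ is positive. The first two cuts bound $p_1$ on both sides, and the last two then bound $p_0$. □

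There are finitely many admissible sets, and (8) does not involve $n$ or $\Lambda$. Hence there is an absolute constant $\Gamma$ such that

$$|c_\kappa(\pi)-\psi(\pi)|\le\Gamma$$

for every admissible $\mathcal S$, every $\pi\in R$, and all 64 cores $\kappa$. We fix an integer $\Lambda\ge\max\{8\Gamma,\,400\}$.

**Theorem 5.4.** *Apply the algorithm of Section 2 to $I_n$, with an optimal incumbent, branching at the midpoint of the range of $q$, and tolerances $\delta=\epsilon\in[0,\delta_0]$. The tree has three nodes. However ties are broken,*

*(i) without re-use, at most 64 cuts are generated at each node;*

*(ii) with re-use, at least $2^n$ new cuts are generated at the node $q\in[\frac12,1]$.*

*Proof.* Lemma 5.2 determines the tree, and Lemma 5.1 gives (i).

For (ii), the inherited set is admissible by Lemma 5.2. Number the iterations from 0. We prove by induction that, for $\tau<2^n$, iteration $\tau$ does not stop the run and turns on exactly the counter streams that make up $2+H_\tau$.

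Assume this for all $\sigma<\tau$, and let $\kappa_\sigma$ be the core generated in iteration $\sigma$. Fix any $\pi\in R$. Put $t=y_2-\frac18\in[\frac18,32]$ and $u=t\bar u$. The coefficient of $z_\phi$ in (7) is then $t\phi(\bar u)$, and the master objective equals

$$\psi(\pi)+\Lambda t\Big[s\cdot\bar u+\max\Big\{0,\ \max_{\sigma<\tau}\big(b_\sigma+H_\sigma(\bar u)\big)\Big\}\Big],\tag{10}$$

where

$$b_\sigma=2+\frac{c_{\kappa_\sigma}(\pi)-\psi(\pi)}{\Lambda t}\in[1,3].$$

By Lemma 4.1, the minimum of (10) over $\bar u\ge0$ is at most

$$\psi(\pi)+\frac{128\Lambda}{K}\le\psi(\pi)+\frac18 .$$

Choosing $\pi$ to minimize $\psi$ shows that the master value is at most $\frac14$.

Now let $(\pi,u)$ be the master solution actually chosen. The master objective is everywhere at least $\psi(\pi)$, so $\pi\in R$. For this fixed $\pi$, the point $\bar u=u/t$ minimizes (10), and it is therefore the point described in Lemma 4.1. The signs stated there are strict, so every maximizing pattern turns on exactly the streams of $2+H_\tau$.

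It remains to check that the run does not stop. Combine these streams with a core that attains $\psi(\pi)\ge0$. Since $H_\tau(\bar u)\ge0$, this gives

$$\theta(\pi,u)\ge2\Lambda t\ge100 .$$

All values of $\theta$ seen so far are thus at least 100, while the master value is at most $\frac14$ and the incumbent is 31.5. Neither stopping test is met, and the induction is complete. Different values of $\tau$ give different patterns. □

The proof of (ii) uses only admissibility. It therefore also applies if the root passes on just the all-lower pattern and the support of its optimal mixture.

The instance has $2n+6$ variables that are not fixed, so no node can have more than $2^{2n+6}$ distinct cuts. The lower bound is thus best possible up to a constant factor in the exponent.

## 6. Re-use Under Arbitrary Multiplier and Branching Rules

One might try to save the conjecture by stabilizing the multipliers, by keeping the linear variables explicitly in the master, or by sharing cuts across the whole tree. We now prove a bound that applies to all of these variants.

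Say that a set $\mathcal S$ *certifies* a node to within $\delta$ if it supports a feasible mixture whose profit is at least the bound of the node minus $\delta$. The first stopping test of Section 2 implies this, regardless of how the multipliers were chosen. With $m$ dualized rows, a basic optimal mixture certifies any node exactly using at most $m+1$ patterns, with no re-use at all.

Let $n,h\ge1$ and $N=2^h$. The instance $J_{n,N}$ has one pool and no bypass streams. There are $n$ *main* and $h$ *auxiliary* qualities, each with pool bounds $[0,1]$. Put $l=n+h$ and $r=3n+N$.

The feeds have zero cost, capacity $r$, and quality vectors $0,le_1,\dots,le_l$, where the $e_w$ are the unit vectors. Their convex hull contains $[0,1]^l$. Every outflow has bounds $[0,1]$, and the $r$ products are listed in Table 2.

**Table 2. Products of $J_{n,N}$**

| product | specification | price | demand limit |
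|---|---|---|---|
| $F_w$, $w=1,\dots,n$ | $q_w\le0$ | 8 | none |
| $G_w$, $w=1,\dots,n$ | $q_w\ge1$ | 8 | none |
| $M_w$, $w=1,\dots,n$ | $q_w=\frac12$ | 2 | none |
| $E_v$, $v\in\{0,1\}^h$ | auxiliary qualities equal $v$ | 1 | $1/N$ |

We use the name of a product for its flow. A given pool quality can serve at most one of $F_w,G_w,M_w$ for each $w$, and at most one $E_v$. The optimum is therefore $V=8n+1/N$.

The feeds can balance any mixture of outflows and qualities at no cost. We may thus ignore them when computing bounds.

The *state* of a main quality at a node is $*$ if its interval is $[0,1]$. The state is $0$ if the interval is $[0,b]$ with $0<b<1$, and it is $1$ if the interval is $[a,1]$ with $0<a<1$. A node has *type* $(\omega,v)$ if its main qualities have states $\omega\in\{0,1,*\}^n$ and its auxiliary box contains $v\in\{0,1\}^h$.

A pattern *displays* $(\omega,v)$ if

- $M_w$ is on exactly when $\omega_w=*$;
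- $q_w$ is "lower" when $\omega_w=0$ and "upper" when $\omega_w=1$;
- auxiliary quality $i$ is "upper" exactly when $v_i=1$.

Every pattern displays exactly one pair, which is determined by its $(x,q)$ entries.

**Lemma 6.1.** *If $\omega$ has $j$ stars, a node of type $(\omega,v)$ has bound at least $V+2j$. Any set that certifies this node to within $\delta<1/N$ contains a pattern that displays $(\omega,v)$.*

*Proof.* We bound the revenue of each group of products in a feasible mixture. The *deficit* of a group is the amount by which its revenue falls short of this bound. In the support of the mixture, $F_w$ can be on only when $q_w=0$, and $G_w$ only when $q_w=1$.

If $\omega_w=*$, then $\langle F_w+G_w\rangle\le1$. The group $F_w,G_w,M_w$ earns at most 10, and its deficit is at least the probability that $M_w$ is off.

If $\omega_w=0$, let $\beta$ be the probability that $q_w$ is "upper". Then $\langle G_w\rangle=0$, $\langle F_w\rangle\le1-\beta$, and

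$$\langle M_w\rangle=2\langle q_wM_w\rangle\le2\beta .$$

The group earns at most $8-4\beta\le8$. The probability that $q_w$ is "upper" or $M_w$ is on is at most $3\beta$, which is at most the deficit. The case $\omega_w=1$ is symmetric.

Each $E_{v'}$ earns at most $1/N$ if $v'$ lies in the auxiliary box, and nothing otherwise.

These bounds can be attained simultaneously by making the following choices independently:

- If $\omega_w=*$, take $q_w=0$ or $1$ with equal probability, turn on the matching $F_w$ or $G_w$, and keep $M_w$ on.
- Otherwise, take $q_w=\omega_w$ and turn on the matching product.
- Choose $v'$ uniformly among the binary points of the auxiliary box, and turn on $E_{v'}$ with the probability that makes its average flow $1/N$.

The bound of the node is therefore the sum of the group bounds, which is at least $V+2j$.

In a certifying mixture, the deficits sum to at most $\delta$. The probability that $E_v$ is on equals $1/N$ minus its deficit, and on this event the auxiliary qualities equal $v$. For each $w$, the display conditions fail with probability at most the deficit of that group. Patterns that display $(\omega,v)$ therefore have probability at least $1/N-\delta>0$. □

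**Theorem 6.2.** *Consider finite trees for $J_{n,N}$ that are obtained by splitting quality intervals at arbitrary interior points, and in which every leaf has bound at most $V+1$.*

*(i) The smallest such tree has $2^n-1$ branched nodes.*

*(ii) For every such tree, a set that certifies all its branched nodes to within $\delta<1/N$ contains at least $N(2^n-1)$ patterns with distinct $(x,q)$ entries.*

*Proof.* Split each main quality once along every path. At each leaf, the group bounds in the proof of Lemma 6.1 sum to $8n+1\le V+1$. This gives a tree with $2^n-1$ branched nodes.

Now take any tree as in the statement, and fix $v$. The root has type $(*\cdots*,v)$. By Lemma 6.1, a node of type $(\omega,v)$ cannot be a leaf if $\omega$ has a star.

If such a node is split on a quality in state $*$, its children have the two types obtained by replacing that star by 0 and by 1. If it is split on any other quality, one child has the same type $(\omega,v)$, and we follow that child. Since the tree is finite, a starred quality is eventually split.

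The states reached in this way form a complete binary tree of depth $n$. Its $2^n-1$ internal states are distinct. Indeed, an ancestor has more stars than its descendant, and states in different branches disagree in the coordinate where the branches separate. Each internal state occurs at a branched node, which completes the proof of (i).

By Lemma 6.1, the certifying set displays $(\omega,v)$ for each internal state $\omega$. There are $N$ choices of $v$, and each pattern displays only one pair. This proves (ii). □

Take $N=n$ to be a power of two. Then $r=4n$, and the number of dualized rows is $m=O(n\log n)$. Even a perfectly chosen collection of cuts, shared by all nodes, needs $r/4=\Omega(m/\log m)$ cuts per branched node of a smallest tree. This is within a logarithmic factor of the $m+1$ cuts per node that suffice when nothing is shared.

## 7. Conclusions

Recording cuts by variable bounds keeps them valid after branching, but it gives no guarantee that few new cuts will be needed. With the unstabilized aggregated method, inherited cuts can raise the work at a child from at most 64 cuts to at least $2^n$. With any method that branches on qualities and certifies its bounds accurately, the number of cuts per branched node of a smallest tree can remain proportional to the number of products.

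Both results are worst-case statements, and they leave open whether re-use helps on typical refinery data. Theorem 5.4 relies on widely scaled coefficients and on the absence of range contraction. Theorem 6.2 does not cover methods that branch before certifying a bound. It would be interesting to know whether the exponential slowdown can occur with polynomially bounded data, or when the master keeps all linear variables explicitly.

## Literature Cited

(1) Adhya, N.; Tawarmalani, M.; Sahinidis, N. V. A Lagrangian Approach to the Pooling Problem. *Ind. Eng. Chem. Res.* **1999**, *38*, 1956–1972.

(2) Alfaki, M.; Haugland, D. Strong Formulations for the Pooling Problem. *J. Global Optim.* **2013**, *56*, 897–916.

(3) Bazaraa, M. S.; Sherali, H. D.; Shetty, C. M. *Nonlinear Programming: Theory and Algorithms*, 2nd ed.; Wiley: New York, 1993.

(4) Boland, N.; Dey, S. S.; Kalinowski, T.; Molinaro, M.; Rigterink, F. Bounding the Gap between the McCormick Relaxation and the Convex Hull for Bilinear Functions. *Math. Program.* **2017**, *162*, 523–535.

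(5) Cheng, H.; Basu, A. Theoretical Challenges in Learning for Branch-and-Cut. arXiv:2601.23249, 2026.

(6) Dantzig, G. B.; Wolfe, P. Decomposition Principle for Linear Programs. *Oper. Res.* **1960**, *8*, 101–111.

(7) Dey, S. S.; Gupte, A. Analysis of MILP Techniques for the Pooling Problem. *Oper. Res.* **2015**, *63*, 412–427.

(8) Disser, Y.; Friedmann, O.; Hopp, A. V. An Exponential Lower Bound for Zadeh's Pivot Rule. arXiv:1911.01074, 2019.

(9) Drori, Y.; Teboulle, M. An Optimal Variant of Kelley's Cutting-Plane Method. *Math. Program.* **2016**, *160*, 321–351.

(10) Gupte, A.; Ahmed, S.; Dey, S. S.; Cheon, M. S. Relaxations and Discretizations for the Pooling Problem. *J. Global Optim.* **2017**, *67*, 631–669.

(11) Kelley, J. E. The Cutting-Plane Method for Solving Convex Programs. *J. Soc. Ind. Appl. Math.* **1960**, *8*, 703–712.

(12) Klee, V.; Minty, G. J. How Good Is the Simplex Algorithm? In *Inequalities III*; Shisha, O., Ed.; Academic Press: New York, 1972; pp 159–175.

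(13) Lübbecke, M. E.; Desrosiers, J. Selected Topics in Column Generation. *Oper. Res.* **2005**, *53*, 1007–1023.

(14) Nesterov, Y. *Introductory Lectures on Convex Optimization*; Kluwer: Boston, 2004.

(15) Shah, P.; Dey, S. S.; Molinaro, M. Non-Monotonicity of Branching Rules with Respect to Linear Relaxations. arXiv:2402.05213, 2024.

(16) Tawarmalani, M.; Sahinidis, N. V. *Convexification and Global Optimization in Continuous and Mixed-Integer Nonlinear Programming*; Kluwer: Dordrecht, 2002; Chapter 9.
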